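\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{problem}{Problem}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\row}{\mathcal{R}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\spn}{span}

\title{\LARGE \bf The Minimal Order of LTI Distributed Functional Observers Is Hard to Approximate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Every node of a sensor network must track the same scalar linear function of the state of an $n$-dimensional discrete-time LTI plant. Mitra and Sundaram gave a reduced-order design for this task and asked for observers of minimal order, measured by the largest number of states kept at a node. We determine how well this minimum can be approximated for LTI observers with real gains, on strongly connected networks with at least $\sqrt n$ nodes. For every $\varepsilon>0$, unless $\mathrm{NP}=\mathrm{ZPP}$, no polynomial-time algorithm can tell instances that admit a first-order observer from instances on which every observer has order above $n^{1/2-\varepsilon}$. Assuming only $\mathrm{P}\neq\mathrm{NP}$, the same holds with $n^{1/5-\varepsilon}$. The hard plants are diagonal and observable, and the graphs have diameter two. The exponent $1/2$ is best possible on such networks, because order $O(\sqrt n)$ is attainable whenever any observer exists. We also show that the order given by the functional leader sets of Mitra and Sundaram is NP-hard to approximate within $n^{1-\varepsilon}$.
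\end{abstract}

\section{Introduction}
Let a plant with state $x[k]\in\R^n$ evolve according to
\begin{equation}
x[k+1]=Ax[k],
\end{equation}
and let node $i$ of a network with $N$ nodes measure
\begin{equation}
y_i[k]=C_ix[k].
\end{equation}
Some of the $C_i$ may be zero, and $C$ denotes the matrix obtained by stacking them. The nodes communicate with their neighbors once per time-step, and each of them has to track
\begin{equation}
\psi[k]=Lx[k].
\end{equation}
Throughout this paper, $L$ is a single row.

The appeal of a functional observer is that it may need far fewer than $n$ states. In the centralized case, Darouach \cite{darouach} characterized when $\rank L$ states suffice, and Fernando \cite{fernando} recently computed, by a rank recursion, the least order that allows arbitrary pole assignment. Distributed state observers \cite{park,wang,ms16} keep at least $n$ states at every node, and the design in \cite{han} saves $\rank C_i$ of them at node $i$. The distributed functional problem was introduced by Mitra and Sundaram \cite{source}. Under a rank condition, their observer has an order $r^\star\le n$ determined by a \emph{functional leader set}. They leave open the complexity of finding such a set, and the design of a distributed functional observer of minimal order. We know of no published answer to either question. Several other design problems are known to be NP-hard at a prescribed order \cite{bt,lofberg,ghane}. Our concern is how close to the minimal order an efficient method can get.

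The main contribution is a lower bound that applies to every LTI observer architecture: unless $\mathrm{NP}=\mathrm{ZPP}$, no polynomial-time design method can guarantee order $n^{1/2-\varepsilon}$, even when it is promised that one state per node is enough (with real gains). On strongly connected networks with $N\ge\sqrt n$, this exponent cannot be raised.

\section{System Model}
\subsection{Notation}
The communication graph $\mathcal G$ is directed, and $\mathcal N_i$ consists of $i$ and the nodes that transmit to $i$. The row space of a matrix $X$ is $\row(X)$. For $w=(w(0),\dots,w(\ell-1))$ and $0\le D<\ell$, we use the Hankel matrix
\[
H_D(w)=\big(w(i+t)\big)_{0\le i<\ell-D,\ 0\le t\le D}.
\]
We identify $u\in\R^{D+1}$ with the polynomial $\sum_t u_tz^t$, and write $S$ for the shift $(Sw)(i)=w(i+1)$. Thus $H_D(w)u$ lists the first $\ell-D$ entries of $u(S)w$. The class ZPP consists of the problems solved by error-free randomized algorithms in expected polynomial time.

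\subsection{Problem Formulation}
By an \emph{observer} we mean a system
\begin{equation}
z_i[k+1]=\sum_{j\in\mathcal N_i}\big(F_{ij}z_j[k]+G_{ij}y_j[k]\big),\qquad
\hat\psi_i[k]=\sum_{j\in\mathcal N_i}\big(E_{ij}z_j[k]+J_{ij}y_j[k]\big),
\label{eq:obs}
\end{equation}
with constant real gains, such that $\hat\psi_i[k]-\psi[k]\to0$ for all nodes and all initial conditions. Its \emph{order} is $\max_i\dim z_i$. We write $q_{\min}$ for the least order of an observer. An observer is \emph{plain} if $G_{ij}=0$ for $j\ne i$ and $\hat\psi_i=E_{ii}z_i$. In a plain observer, raw measurements are never transmitted and each estimate is read from the node's own state.

\begin{problem}[Minimal Order Problem]\label{prob}
Given rational matrices $A,C_1,\dots,C_N,L$ and a graph $\mathcal G$ for which an observer exists, approximate $q_{\min}$ within a factor $\alpha$. That is, return a number between $q_{\min}$ and $\alpha\max\{1,q_{\min}\}$.
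\end{problem}

\begin{remark}
In \cite{source} all nodes have a common order. This agrees with our definition, since unused states can be added. The observer designed there is plain, and the structure used in its motivating example is also of the form \eqref{eq:obs}. Our lower bounds hold for all observers, and each of our constructions has a plain version.
\end{remark}

\section{Motivation}
We first examine the design of \cite{source}. There, a set of nodes is \emph{feasible} if some nonempty collection $\bar C$ of its measurement rows satisfies
\begin{equation}
\row(\Sigma A)\subseteq\row(\Sigma),\qquad
\rank\begin{bmatrix}\lambda\Sigma-\Sigma A\\ \bar C\end{bmatrix}=\rank\Sigma\quad\text{for all }|\lambda|\ge1,
\qquad\text{where }\Sigma=\begin{bmatrix}L\\ \bar C\end{bmatrix}.
\label{eq:leader}
\end{equation}
The order $r^\star$ is the least value of $\rank\Sigma$ attained by an inclusion-minimal feasible set. A set attaining it is a functional leader set.

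\begin{proposition}\label{prop:leader}
For every $\varepsilon>0$, it is NP-hard to distinguish $r^\star\le n^\varepsilon$ from $r^\star\ge n/2$.
\end{proposition}
\begin{proof}
Take a 3SAT formula with $m\ge3$ clauses. The nodes are the occurrences of literals, and a \emph{conflict} is a pair of nodes holding opposite literals. Name the standard basis rows $e_1,\dots,e_m$, $v_\gamma$ (one for each conflict $\gamma$) and $f_1,\dots,f_R$. With $f_{R+1}=0$, set
\[
L=\textstyle\sum_je_j,\qquad e_jA=2e_j,\qquad v_\gamma A=2v_\gamma+f_1,\qquad f_tA=f_{t+1}.
\]
A node in clause $j$ measures $e_j$ and all the $f_t$. In addition, one node of each conflict $\gamma$ measures $v_\gamma$ and the other measures $L+v_\gamma$.

A set meeting every clause is feasible with the rows $e_1,\dots,e_m$. A conflict $\gamma$ is feasible with the rows $v_\gamma,L+v_\gamma,f_1,\dots,f_R$. Indeed, in both cases $\row(\bar C)$ is invariant and contains $L$. Conversely, \eqref{eq:leader} at $\lambda=2$ gives $L\in\row(\bar C)+\spn\{f_t\}$. Comparing coefficients, $\bar C$ contains both rows of some conflict or contains every $e_j$. So the feasible sets are exactly those that contain a conflict or meet every clause.

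If the formula is satisfiable, one true literal from each clause forms a minimal feasible set, and $r^\star\le m$. Otherwise every set meeting all clauses contains a conflict, so the minimal feasible sets are the conflicts. Two nodes cannot supply every $e_j$. Hence $\bar C$ contains some $v_\gamma$, invariance puts $f_1,\dots,f_R$ in $\row(\Sigma)$, and $r^\star\ge R$. Finally, let $n_0$ be the number of clauses and conflicts, and take $R=n_0^{\lceil1/\varepsilon\rceil}$. Then $n=n_0+R\le2R$ and $m\le n^\varepsilon$.
\end{proof}

This answers the complexity question in \cite{source}, but it says nothing about $q_{\min}$. Even for an unsatisfiable formula, a non-minimal feasible set gives order $m$. To rule out better designs, we need an obstruction that all observers share.

The obstruction we use is that a measurement enters the observer states only through the constant gains $G_{ij}$. Suppose that the state consists of $\nu$ blocks with $x_a[k+1]=(a+1)x_a[k]$, that one sensor measures $\sum_ax_a$, and that $\psi=\sum_aw_a^Tx_a$. A measurement in the common kernel of the gains is invisible to distant nodes. The rows of these gains must therefore span $w_1^T,\dots,w_\nu^T$, however much memory the rest of the network has. In more general plants each mode leaves a choice of $w_a$, and a low order requires choices with a small span. We will make these choices hard. To force order $d$ with $n$ close to $d^2$, we can afford only about $d$ modes with about $d$ states each.

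\section{Window Systems}
\begin{definition}[Window System]
A window system consists of rational linear equations $Bc=b$ in an unknown $c\in\R^{n_c}$, together with $m$ lists of $\ell$ coordinates each. The $j$-th list selects a vector $c^{(j)}\in\R^\ell$, called a window of $c$. The system is \emph{flat} if some solution has $\rank H_D(c^{(j)})\le2$ for all $j$ and $D$. It is \emph{$K$-rigid} if every solution has a window for which $H_K(c^{(j)})$ has full column rank.
\end{definition}

We reduce from positive one-in-three satisfiability, which is NP-complete \cite[Problem LO4]{gj}. A formula is a list of triples of Boolean variables, and it is satisfiable if some assignment makes exactly one variable in each triple true. By adding unused variables, we may assume that there are $s\ge2$ variables and at most $s$ triples.

The encoding of assignments by roots of unity in the next proof is due to Plaisted \cite{plaisted}. Moment matrices are used to create rank gaps in \cite{grt}. Recovering a short list of roots from Hankel matrices of moments also underlies recent hardness results for lattices (see \cite{hs}), an idea that to our knowledge originates in OpenAI's 2026 reduction for the closest vector problem. The feature needed here is that the number of unknowns grows only linearly in $K$.

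\begin{lemma}\label{lem:window}
Given a formula and an integer $1\le K<2^s$, one can construct in time polynomial in $s$ and $K$ a window system with
\[
m\le s^{O(1)},\qquad K<\ell\le Ks^{O(1)},\qquad n_c\le m\ell,
\]
where the exponents are absolute constants. The system is flat if the formula is satisfiable, and $K$-rigid otherwise.
\end{lemma}
\begin{proof}
\emph{Polynomials.} Let $p_1<\dots<p_s$ be the first $s$ primes, so that $p_s\le s^{O(1)}$. Put $M=p_1\cdots p_s$ and
\[
X_i(z)=\frac1{p_i}\sum_{t=0}^{p_i-1}z^{tM/p_i}.
\]
Let $\mathcal P$ consist of $z^M-1$ and of $X_i+X_j+X_k-1$ for each triple $\{i,j,k\}$. If $z^M=1$, then $X_i(z)$ equals $1$ when $z^{M/p_i}=1$, and $0$ otherwise. So a common root of $\mathcal P$ gives a satisfying assignment. Conversely, a satisfying assignment gives the common root $e^{\sqrt{-1}\,\theta}$, where $\theta=2\pi\sum_{i\text{ false}}1/p_i$.

\emph{Construction.} Write $P=\sum_{\gamma\in\Gamma}P_\gamma z^\gamma$ for $P\in\mathcal P$, where $\Gamma\subseteq[0,M]$ is the set of exponents used above. Thus $|\Gamma|\le sp_s+1$. Let $h$ be the least integer with $2^h>M$, and put $T=2Kp_s$ and $\ell=T+2K$. Denote by $[\alpha,\tau]$ the list of integers $\alpha+i\tau$ with $-K\le i<T+K$. We use the lists
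\[
[\gamma\bmod p^t,\ p^t],\qquad \gamma\in\Gamma,\quad p\in\{p_1,\dots,p_s\},\quad 0\le t\le h.
\]
There is one unknown $c(k)$ for each integer $k$ that occurs in some list. The equations are $c(0)=1$ and
\begin{equation}
\sum_{\gamma\in\Gamma}P_\gamma\,c(\gamma+ip^h)=0,\qquad P\in\mathcal P,\quad p\in\{p_1,\dots,p_s\},\quad0\le i<K.
\label{eq:lin}
\end{equation}
These unknowns exist because $\gamma\bmod p^h=\gamma$. The size and time bounds are immediate.

\emph{Satisfiable formulas.} Take $c(k)=\cos k\theta$. The left side of \eqref{eq:lin} is the real part of $z^{ip^h}P(z)$ at $z=e^{\sqrt{-1}\,\theta}$, which is zero. For the window $[\alpha,\tau]$, every Hankel column is a combination of $(\cos i\tau\theta)_i$ and $(\sin i\tau\theta)_i$. So the system is flat.

\emph{Unsatisfiable formulas.} Suppose that $c$ is a solution for which every $H_K(c^{(j)})$ has a nonzero kernel. We will find a common root of $\mathcal P$.

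Call a sequence $f$ on $\Z$ \emph{$K$-exponential} if
\[
f(k)=\sum_{z\in\Omega(f)}f_z(k)z^k,\qquad \sum_{z\in\Omega(f)}(1+\deg f_z)\le K,
\]
where $\Omega(f)\subset\mathbb C\setminus\{0\}$ and the $f_z$ are nonzero polynomials. We use the following standard facts. The representation is unique. These sequences are exactly the solutions of linear recurrences of order at most $K$ with nonzero extreme coefficients. Hence such a sequence is zero if it vanishes at $K$ consecutive integers, and two of them are equal if they agree at $2K$ consecutive integers. The class is preserved by $f\mapsto P(S)f$ and by passing to $i\mapsto f(\alpha+i\tau)$.

Let $g\ne0$ be a kernel vector for the window $[\alpha,\tau]$. After its leading and trailing zeros are removed, $g$ is a recurrence with nonzero extreme coefficients. It governs the entire window, except for at most $K$ entries at each end. So there is a $K$-exponential sequence $f^{\alpha,\tau}$ with
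\[
c(\alpha+i\tau)=f^{\alpha,\tau}(i)\qquad(0\le i<T).
\]
Put $f=f^{0,1}$, so that $f(0)=1$. We claim that every window satisfies
\begin{equation}
f^{\alpha,\tau}(i)=f(\alpha+i\tau)\qquad(i\in\Z).
\label{eq:glue}
\end{equation}
Fix $\gamma$ and $p$, and use induction on $t$. The case $t=0$ is the definition of $f$. If $[\alpha,\tau]$ is the window at level $t$, then the next one is $[\alpha+\delta\tau,p\tau]$ for some $0\le\delta<p$. For $0\le i<2K$ we have $\delta+ip<T$, so
\[
f^{\alpha+\delta\tau,\,p\tau}(i)=c\big(\alpha+(\delta+ip)\tau\big)=f^{\alpha,\tau}(\delta+ip)=f(\alpha+\delta\tau+ip\tau).
\]
Both ends are $K$-exponential in $i$, so they agree for all $i$. This proves \eqref{eq:glue}.

Now fix $P\in\mathcal P$ and let $e=P(S)f$. By \eqref{eq:lin} and \eqref{eq:glue}, for each of the $s$ primes $p$ the sequence $i\mapsto e(ip^h)$ vanishes for $0\le i<K$, and therefore vanishes identically. Its terms must cancel. So for every $z\in\Omega(e)$ and each of these primes $p$, there is a $z'\in\Omega(e)$ with $z'\ne z$ and $(z'/z)^{p^h}=1$.

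Let $\Lambda_t$ be the group of $(p_1\cdots p_t)^h$-th roots of unity, with $\Lambda_0=\{1\}$. We show by induction that $|\Omega(e)\cap z\Lambda_t|\ge2^t$ for all $z\in\Omega(e)$. The partner $z'$ of $z$ for the prime $p_t$ has $z'/z\in\Lambda_t\setminus\Lambda_{t-1}$. Hence $z\Lambda_{t-1}$ and $z'\Lambda_{t-1}$ are disjoint subsets of $z\Lambda_t$, and each contains at least $2^{t-1}$ points of $\Omega(e)$. Since $|\Omega(e)|\le K<2^s$, the set $\Omega(e)$ must be empty. Thus $P(S)f=0$.

Finally, pick $z\in\Omega(f)$, which is possible because $f(0)=1$. In $P(S)f$, the coefficient of $k^{\deg f_z}z^k$ is $P(z)$ times the leading coefficient of $f_z$. So $P(z)=0$ for all $P\in\mathcal P$, and the formula is satisfiable.
\end{proof}

Each mode of our plant will test the Hankel matrices against one vector. The difficulty is that an observer may use a different solution $c$ for each mode. The next definition allows for this.

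\begin{definition}[Served Probes]
Vectors $u_1,\dots,u_\nu\in\R^{D+1}$, called probes, are \emph{served in dimension $d$} if there are subspaces $W_0\subseteq\R^{n_c}$ and $W_1,\dots,W_m\subseteq\R^{\ell-D}$, each of dimension at most $d$, such that for every $a$ there is a $c_a\in W_0$ with
\[
Bc_a=b,\qquad H_D(c_a^{(j)})u_a\in W_j\quad(1\le j\le m).
\]
\end{definition}

In a flat system, any probes are served in dimension $2$: take $W_0=\spn\{c\}$ and let $W_j$ be the column space of $H_D(c^{(j)})$. For rigid systems, we give two choices of probes that are not served in low dimension. The first uses a parameter count in the manner of Heintz and Schnorr \cite{heintz}.

\begin{lemma}\label{lem:random}
Let the system be $K$-rigid with $K=6d$. Put $D=K$, $t=n_c+\ell$, $\nu=mt$ and $\mu=t(K+1)$. Draw the entries of $u_1,\dots,u_\nu$ independently and uniformly from $\{1,\dots,Q\}$, where $Q\ge8m\mu^32^\nu$. With probability at least $1/2$, the probes are not served in dimension $d$.
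\end{lemma}
\begin{proof}
Suppose that they are served. By rigidity and the pigeonhole principle, there are an index $j$ and a set $I$ of $t$ probes such that $Z_a=H_K(c_a^{(j)})$ has full column rank for all $a\in I$. Let $U$ and $V$ be matrices with $d$ columns that span $W_0$ and $W_j$. Write $c_a=U\alpha_a$ and $Z_au_a=V\beta_a$. Then
\begin{equation}
u_a=(Z_a^TZ_a)^{-1}Z_a^TV\beta_a,\qquad Z_a=H_K\big((U\alpha_a)^{(j)}\big)\qquad(a\in I).
\label{eq:param}
\end{equation}
This expresses the $\mu$ entries of $(u_a)_{a\in I}$ as rational functions $f_1/g,\dots,f_\mu/g$ of the entries of $U,V,\alpha_a,\beta_a$. These functions depend only on the window system and on $j$. There are at most $d(n_c+\ell)+2dt=3dt\le\mu/2$ parameters. With $g=\prod_{a\in I}\det(Z_a^TZ_a)$, the polynomials $f_i$ and $g$ have degree at most $4\mu$.

Put $\Delta=4\mu^2$. The polynomials $\Phi$ in $\mu$ variables with degree at most $\Delta$ in each variable form a space of dimension $(\Delta+1)^\mu$. The linear map $\Phi\mapsto g^{\mu\Delta}\Phi(f_1/g,\dots,f_\mu/g)$ sends them to polynomials of degree at most $\Delta^2$ in the parameters. The latter space has dimension at most $(\Delta^2+1)^{\mu/2}<(\Delta+1)^\mu$. So the kernel contains a polynomial $\Phi_j\neq0$, which can be fixed before the probes are drawn. Since $g\ne0$ in \eqref{eq:param}, we get $\Phi_j((u_a)_{a\in I})=0$.

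By the Schwartz--Zippel lemma \cite{schwartz}, a nonzero polynomial of total degree at most $\mu\Delta=4\mu^3$ vanishes at a uniform point of $\{1,\dots,Q\}^\mu$ with probability at most $4\mu^3/Q$. A union bound over the at most $m2^\nu$ pairs $(j,I)$ finishes the proof.
\end{proof}

The second choice is explicit but larger. It replaces randomness by a Wronskian, a device also used for subspace designs \cite{gk}.

\begin{lemma}\label{lem:explicit}
Let the system be $K$-rigid with $K=3d^3$. Put $D=d$ and $\nu=d^2+1$. The probes $u_a=(z-a)^d$, $1\le a\le\nu$, are not served in dimension $d$.
\end{lemma}
\begin{proof}
Suppose that they are served, and let $u_\lambda=(z-\lambda)^d$. In coordinates $\alpha$ on $W_0$, the conditions $H_d(c^{(j)})u_\lambda\in W_j$ for $1\le j\le m$ take the form $R(\lambda)\alpha=0$. Here $R$ is a polynomial matrix of degree at most $d$ with at most $d$ columns. Choose a minor of largest size that is not identically zero (the empty minor is $1$). Its degree is at most $d^2$, so it is nonzero at some $a\in\{1,\dots,\nu\}$. Cramer's rule gives polynomial kernel vectors of $R(\lambda)$, of degree at most $d^2$, whose values at $a$ form a basis of $\ker R(a)$. Hence there is a polynomial vector $c(\lambda)$ of degree at most $d^2$ that satisfies the conditions for every $\lambda$ and has $c(a)=c_a$.

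Fix $j$, and put $w(\lambda)=c^{(j)}(\lambda)$ and $\delta=d^2+d$. We can write
\[
H_d(w(\lambda))u_\lambda=\sum_{t=1}^{d'}\beta_t(\lambda)v_t,
\]
where $d'\le d$, the $v_t$ lie in $W_j$, and the $\beta_t$ are linearly independent polynomials of degree at most $\delta$. Their Wronskian $\omega=\det(\beta_t^{(i)})_{0\le i<d',\,1\le t\le d'}$ is a nonzero polynomial of degree at most $d\delta$. We take $\omega=1$ if $d'=0$.

Extend all vectors by zeros to infinite sequences, and set
\[
Y(\lambda)=\sum_t\beta_t(\lambda)v_t-(S-\lambda)^dw(\lambda).
\]
This polynomial has degree at most $\delta$, and its coefficients vanish in their first $\ell-d$ entries. Differentiate it $i<d$ times and substitute $S$ for $\lambda$, meaning that $\sum_k\lambda^ky_k$ is replaced by $\sum_kS^ky_k$. The substitution annihilates all multiples of $S-\lambda$, so the last term disappears. Therefore $\sum_t\beta_t^{(i)}(S)v_t$ vanishes in its first $\ell-d-\delta$ entries.

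Now apply the adjugate of the Wronskian matrix, whose entries have degree at most $(d-1)\delta$. Each $\omega(S)v_t$ then vanishes in its first $\ell-d-d\delta$ entries. So does
\[
\omega(S)(S-a)^dw(a)=\sum_t\beta_t(a)\,\omega(S)v_t-\omega(S)Y(a).
\]
Since $d+d\delta\le K$, the nonzero polynomial $\omega(z)(z-a)^d$ lies in the kernel of $H_K(c_a^{(j)})$. The index $j$ was arbitrary, so this contradicts rigidity.
\end{proof}

\section{Distributed Functional Observer Design}
We now turn a window system and its probes into a plant and a network. Assume that $Bc=b$ is consistent, and delete redundant equations so that $B$ has full row rank. Let $Z_{ja}$ be the matrix of the linear map $c\mapsto H_D(c^{(j)})u_a$.

The state consists of $\nu$ modes $x_a=(\xi_a,\eta_{1a},\dots,\eta_{ma})$, where $\xi_a$ has one entry for each row of $B$ and $\eta_{ja}\in\R^{\ell-D}$. With $\lambda_a=a+1$, the plant is
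\begin{equation}
\begin{aligned}
x_a[k+1]&=\lambda_ax_a[k],& \psi&=\sum_ab^T\xi_a,\\
y_0&=\sum_a\Big(B^T\xi_a-\sum_{j=1}^mZ_{ja}^T\eta_{ja}\Big),\qquad& y_j&=\sum_a\eta_{ja}\quad(1\le j\le m).
\end{aligned}
\label{eq:hard}
\end{equation}
Its dimension satisfies
\begin{equation}
n\le\nu(n_c+m\ell).
\label{eq:size}
\end{equation}
The eigenspaces of $A$ are the modes. On mode $a$, zero outputs force every $\eta_{ja}$ to vanish, and then $\xi_a=0$. So $(A,C)$ is observable by the PBH test.

The network has $m+1$ \emph{sensors}, which measure $y_0,\dots,y_m$. It also has two \emph{relays} for each sensor and $\max\{\nu,\lceil\sqrt n\rceil\}$ \emph{storage nodes}, none of which measure anything. Each sensor transmits only to its two relays, and every other node transmits to all nodes. This graph is strongly connected with diameter two, and $N\ge\sqrt n$.

\begin{lemma}\label{lem:plant}
For this plant and network:
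\begin{itemize}
\item[(i)] If an observer of order $q$ exists, then the probes are served in dimension $3q$.
\item[(ii)] If the probes are served in dimension $2$, then there are an observer of order $1$ and a plain observer of order $3$. Both converge in finite time.
\end{itemize}
\end{lemma}
\begin{proof}
For a state in mode $a$ and arbitrary vectors $c,w_1,\dots,w_m$, we have
\begin{equation}
c^Ty_0+\sum_{j=1}^mw_j^Ty_j-\psi=(Bc-b)^T\xi_a+\sum_{j=1}^m(w_j-Z_{ja}c)^T\eta_{ja}.
\label{eq:dual}
\end{equation}
So subspaces $W_0,\dots,W_m$ serve the probes if and only if, on each mode, $\psi$ is a linear combination of the functionals $w^Ty_j$ with $w\in W_j$ and $0\le j\le m$.

(i) The measurement $y_j$ enters the state updates only at sensor $j$ and its two relays. Let $W_j$ be spanned by the transposed rows of those three gain matrices, so that $\dim W_j\le3q$. Start the observer at zero, and start the plant in mode $a$ with $y_j[0]\perp W_j$ for all $j$. Since $y_j[k]=\lambda_a^ky_j[0]$, all observer states remain zero. A storage node receives no measurement, so its estimate is always zero. Convergence gives $\lambda_a^k\psi[0]\to0$, and hence $\psi[0]=0$. Thus, on mode $a$, $\psi$ vanishes on the common kernel of the functionals $w^Ty_j$, so it lies in their span.

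(ii) Choose two-row matrices $V_j$ whose transposed rows span $W_j$, and let $v[k]$ stack the vectors $V_jy_j[k]$. By \eqref{eq:dual}, there are rows $\sigma_a$ such that $\psi=\sigma_av$ on mode $a$. Each relay stores one entry of $V_jy_j$, so the vector $\rho[k]$ of relay states equals $v[k-1]$. The first $\nu$ storage nodes keep one state each and run
\[
\zeta_t[k+1]=\zeta_{t+1}[k]+g_t\rho[k]\qquad(1\le t\le\nu),\qquad\zeta_{\nu+1}=0.
\]
For $k>\nu$ we have $\zeta_1[k]=\sum_tg_tv[k-t-1]$. Choose the rows $g_t$ to solve the nonsingular Vandermonde system $\sum_t\lambda_a^{-t-1}g_t=\sigma_a$, $1\le a\le\nu$. Then $\zeta_1[k]=\psi[k]$ on each mode, and hence for every initial state. All nodes receive $\zeta_1$ and output it. This observer has order $1$.

For the plain version, sensor $j$ stores $V_jy_j$ in two states and its relays copy them, so that $\rho[k]=v[k-2]$. Solve $\sum_t\lambda_a^{-t-2}g_t=\lambda_a\sigma_a$ instead. Then $\zeta_1[k]=\psi[k+1]$ for $k>\nu+1$. Every node copies $\zeta_1$ into one further state, which is its estimate.
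\end{proof}

To see how large the gap between the two cases can be, we need a bound that holds for all plants. The following one combines standard ingredients: observability indices, first-order filters and spanning trees.

\begin{proposition}\label{prop:upper}
If $\mathcal G$ is strongly connected and an observer for the scalar function $\psi$ exists, then there is a plain observer of order at most $4\lceil\sqrt n\rceil+\lceil n/N\rceil+2$.
\end{proposition}
\begin{proof}
Our observer will have a stable triangular state matrix, so the stable modes of $A$ contribute only vanishing terms and can be dropped. On the unobservable part of the remaining modes, $L$ must vanish. Indeed, an observer started at zero outputs zero there, and a combination of modes of modulus at least $1$ tends to zero only if it is identically zero. We may therefore assume that $(A,C)$ is observable and that all eigenvalues of $A$ have modulus at least $1$.

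Say that a signal \emph{tracks} the row $v$ if its difference from $vx[k]$ tends to zero. If $\phi$ tracks $v$ and $|\mu|<1$, then the state $\zeta[k+1]=\mu\zeta[k]+\phi[k]$ tracks $v(A-\mu I)^{-1}$. We call such a state a filter, or a delay when $\mu=0$. Expanding at $\mu=0$ and using the Cayley--Hamilton theorem gives
\begin{equation}
\spn\{v(A-\mu I)^{-1}:-1<\mu<1\}=\langle v\rangle:=\spn\{vA^t:t\in\Z\}.
\label{eq:span}
\end{equation}
Put $h=\lceil\sqrt n\rceil$ and fix a root.

\emph{Step 1: the root tracks $LA^h$.} Take a spanning tree directed toward the root, with depths $d_i$. Each node has one delay, fed by the corresponding delays of its children and by a local signal that tracks some row $v_i$. The root then tracks $\sum_iv_iA^{-d_i-1}$.

For each row $c$ of $C_i$, put $\tilde c=cA^{-d_i-1}$. Process these rows one at a time, taking $\tilde c,\tilde cA^{-1},\dots$ for as long as they are independent of the rows already taken. The resulting span is invariant, so by observability we obtain a basis of $\R^{1\times n}$. Call $c$ \emph{long} if it contributes more than $h$ basis rows. There are at most $h$ long rows.

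By Horner's rule, $h-1$ delays let node $i$ track any one row $\sum_{t<h}r_tA^{-t}$ with $r_t\in\row(C_i)$. This supplies the root with any combination of the basis rows that come from rows that are not long. Next, forward the measurement of each long row to all nodes, using one delay per row and node. A filter at any given node can now supply the root with $cA^e(A-\mu I)^{-1}$, for any long $c$ and any $|\mu|<1$, where the integer $e$ depends on $c$ and the node. By \eqref{eq:span}, the candidates at each node span $\sum_{c\text{ long}}\langle c\rangle$. So we can choose filters one at a time, each enlarging the span, until this space is reached, with at most $\lceil n/N\rceil$ at any node. The root can then track any prescribed row, and we prescribe $LA^h$. This step uses at most $2h+\lceil n/N\rceil$ states per node.

\emph{Step 2: all nodes track $L$.} Take a spanning tree directed away from the root, and call a node a \emph{head} if its depth is a multiple of $h$. All gains in this step depend only on depth. Forward the root's signal down the tree with one delay per node. Every node other than the root applies $h$ filters to this signal. It also has one delay, fed by a combination of its filters and, unless its parent is a head, by the corresponding delay of its parent.

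A head at depth $\delta>0$ thus tracks a freely chosen combination of $h^2\ge n$ rows $LA^{h-\delta-1}(A-\mu I)^{-1}$. By \eqref{eq:span}, we can choose the poles and coefficients so that it tracks $LA^h$. Finally, a node that lies $t$ steps below a head, with $0\le t<h$, keeps a chain of delays tracking $LA^{h-t},\dots,LA,L$. For $t=0$ the first state is already present, and for $t>0$ it is fed by the first state of the parent's chain. This step uses at most $2h+2$ further states per node.
\end{proof}

\section{Main Result}
Call an instance of Problem~\ref{prob} \emph{low-order} if it has both an observer of order $1$ and a plain observer of order $3$.

\begin{theorem}\label{thm}
Fix $0<\varepsilon<1/5$. Consider instances of Problem~\ref{prob} in which $\mathcal G$ is strongly connected and $N\ge\sqrt n$.
\begin{itemize}
\item[(a)] Unless $\mathrm{NP}=\mathrm{ZPP}$, no polynomial-time algorithm distinguishes low-order instances from instances with $q_{\min}>n^{1/2-\varepsilon}$.
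\item[(b)] Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm distinguishes low-order instances from instances with $q_{\min}>n^{1/5-\varepsilon}$.
\item[(c)] Every instance has a plain observer of order at most $5\lceil\sqrt n\rceil+2$.
\end{itemize}
Parts (a) and (b) hold even if $A$ is diagonal, $(A,C)$ is observable and $\mathcal G$ has diameter two.
\end{theorem}
\begin{proof}
Part (c) follows from Proposition~\ref{prop:upper}.

For (a) and (b), take a formula with $s$ variables and put $d=s^\kappa$, where the integer $\kappa$ will depend only on $\varepsilon$. Let $K=6d$ for (a) and $K=3d^3$ for (b). After adding unused variables if necessary, $K<2^s$. Apply Lemma~\ref{lem:window}. If $Bc=b$ is inconsistent, then the system is not flat, and we reject the formula. Otherwise choose the probes of Lemma~\ref{lem:random} for (a), with $Q$ the least admissible power of two, and those of Lemma~\ref{lem:explicit} for (b). Form the plant \eqref{eq:hard} and its network. For fixed $\kappa$, this takes polynomial time and all entries have polynomial bit length.

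We have $\nu=m(n_c+\ell)$ in case (a) and $\nu=d^2+1$ in case (b). By Lemma~\ref{lem:window} and \eqref{eq:size}, there is a constant $\kappa_0$, independent of $\kappa$, such that
\[
n\le d^2s^{\kappa_0}\quad\text{in case (a)},\qquad n\le d^5s^{\kappa_0}\quad\text{in case (b)}.
\]
Choose $\kappa$ with $2\varepsilon\kappa\ge\kappa_0+2$. Then $n^{1/2-\varepsilon}$ in case (a), and $n^{1/5-\varepsilon}$ in case (b), is at most $d^{1-2\varepsilon}s^{\kappa_0}\le d/s^2<d/3$.

If the formula is satisfiable, then the system is flat. Every choice of probes is served in dimension $2$, so the instance is low-order by Lemma~\ref{lem:plant}(ii). If the formula is unsatisfiable, then the system is $K$-rigid. The probes fail to be served in dimension $d$, with probability at least $1/2$ in case (a) and always in case (b). When they fail, Lemma~\ref{lem:plant}(i) gives $q_{\min}>d/3$.

An algorithm as in (b) would therefore decide satisfiability in polynomial time. An algorithm as in (a) would give a randomized polynomial-time test that accepts every satisfiable formula and rejects each unsatisfiable one with probability at least $1/2$. Then $\mathrm{NP}\subseteq\mathrm{coRP}\subseteq\mathrm{coNP}$. Taking complements gives $\mathrm{NP}=\mathrm{coNP}\subseteq\mathrm{RP}$, so $\mathrm{NP}=\mathrm{RP}\cap\mathrm{coRP}=\mathrm{ZPP}$.
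\end{proof}

\begin{remark}
By (c), returning the number $5\lceil\sqrt n\rceil+2$ approximates $q_{\min}$ within $O(\sqrt n)$ on these networks. By (a), no polynomial-time analysis of the instance achieves a smaller exponent unless $\mathrm{NP}=\mathrm{ZPP}$. Since a constant factor can be absorbed into $\varepsilon$, both statements also hold for the least order of a plain observer.
\end{remark}

\begin{remark}
The data of the hard instances are rational, but their low-order observers use sines and cosines of rational multiples of $\pi$ as gains. We make no hardness claim for observers restricted to rational gains. Also, Theorem~\ref{thm} concerns the general estimation problem posed in \cite{source}. We do not claim that its instances satisfy the sufficient condition \eqref{eq:leader}.
\end{remark}

\section{Conclusion}
We asked how far the order of the distributed functional observer in \cite{source} can be reduced by an efficient method. For a scalar function, LTI observers with real gains, and strongly connected networks with at least $\sqrt n$ nodes, the best approximation exponent is $1/2$ unless $\mathrm{NP}=\mathrm{ZPP}$. The difficulty lies in choosing the fixed combinations of measurements that each sensor passes on, and it persists when one state per node would suffice.

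It remains open whether the exponent $1/2$ can be reached assuming only $\mathrm P\ne\mathrm{NP}$, where we obtain $1/5$. We have also not determined the best approximation factor for networks with fewer than $\sqrt n$ nodes, or for the average order in place of the largest.

\end{document}
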